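\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Causal $L_1$ Minimum Energy Estimation of Compartmental Systems:\\ A Logarithmic Factor with Output Tolerance and a Polynomial Factor without}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimum energy estimation explains a record of measurements by the least costly disturbances. The best explanation depends on future data, so we ask how closely an observer that never revises its estimates can approach the minimum $L_1$ energy. We consider discrete-time compartmental systems with nonnegative inputs and measurements, in which each sensor reads a nonnegative combination of at most $d$ states. We give an explicit positive observer that explains the measurements up to a relative tolerance $\eps$ and uses at most $(8/\eps)\ln(14d/\eps)$ times the minimum energy on every record. It has the order of the plant, and the factor is independent of the number of states, the flow rates and the horizon. For $\eps\le1/20$ and $d\ge\eps^{-12}$, this worst-case factor is optimal up to a constant. Linear observers (for $\eps\le 1/8$) and Mortensen's filter can be forced to lose a factor proportional to $d$. Without tolerance, the best worst-case factor for $n$ states lies between constant multiples of $n^{1/2}$ and $n^{7/2}$. The upper bound, multiplied by the transient growth, holds for every Lyapunov stable time-invariant system. The logarithmic bound is also proved in continuous time, for noise without hard bounds.
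\end{abstract}

\end{frontmatter}

\section{Introduction}
In Mortensen's approach to estimation~\cite{Mortensen}, one selects the trajectory that accounts for the data with the least disturbance energy. A quadratic energy leads to the Kalman filter~\cite{Willems}. An $L_1$ energy is better suited to sudden inflows, leaks and outliers, but it leads to a convex program that grows with the record~\cite{Aravkin}. For positive systems there is reason to hope for more. Their optimal control problems with linear cost have explicit and sparse solutions~\cite{Rantzer,Pates}, and a matching theory of estimation is a stated goal of the area~\cite{Ohlin}.

Gurpegui Ram\'on~\cite{Source} recently posed the $L_1$ minimum energy estimation problem for positive systems. The solution proposed there has a striking form: the optimal disturbance is a gain times the output residual, so that a causal observer generates the optimal trajectory itself. This requires the generated trajectory to respect the noise constraints, which can fail even for a scalar system (Example~\ref{ex:future}). The idea nevertheless raises a basic question. The corrections that any observer makes to its predictions form a disturbance signal that explains the data. How close to the minimum can their energy be kept, and does the loss grow with the size of the network?

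For quadratic costs, causal and noncausal estimators are compared in~\cite{Goel}. For norm costs without dynamics, the question belongs to convex body chasing~\cite{Friedman}. There the best factor is of the order of the dimension~\cite{Argue,Sellke,Christianson}. Bhattacharya, Buchbinder, Levin and Saranurak~\cite{BBLS} showed that it drops to $O(\eps^{-1}\log(d/\eps))$ in the $1$-norm for nonnegative linear constraints with $d$ terms, if these may be violated by a fraction $\eps$. In both settings the state stays at rest unless it is moved at a cost.

This paper answers the question for systems with dynamics. Its contributions are listed below.
\begin{enumerate}[C1]
\item For compartmental systems with nonnegative data and sensors of size at most $d$, an explicit observer with relative output tolerance $\eps$ attains the minimum energy within the factor $(8/\eps)\ln(14d/\eps)$ (Section~\ref{sec:main}).
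\item In continuous time, without hard noise bounds, the same factor is attained by a Luenberger observer with a sparse, state-dependent gain (Section~\ref{sec:cont}).
\item The factor in C1 is optimal up to a constant when $\eps\le1/20$ and $d\ge\eps^{-12}$. Linear observers with $\eps\le1/8$, and Mortensen's filter, can lose a factor of order $d$ (Section~\ref{sec:lower}).
\item With no tolerance, every time-invariant system whose transition matrices are bounded by $M$ admits the factor $O(n^{7/2}M)$. The same observer has a worst-case error within this factor of the best noncausal estimator, in every seminorm (Section~\ref{sec:exact}).
\item The upper bounds extend to unstable systems that become compartmental under an output injection compatible with the weights. The tolerated residual, if any, then also enters the state equation (Section~\ref{sec:unstable}).
\end{enumerate}

The multiplicative corrections in C1 follow~\cite{BBLS}, whose theorem corresponds to $A=I$ with hard constraints. Their analysis fits a dual solution to the history of each coordinate, whereas dynamics mix the coordinates. We use instead a truncated relative entropy, which is Lipschitz in the true state and cannot increase along compartmental flows. The monotonicity of such divergences is classical~\cite{Csiszar}. Entropic potentials appear in~\cite{BGMN}, and dynamics that contract a divergence are used for regret bounds in~\cite{Hall}. For C4 we use Sellke's functional Steiner point~\cite{Sellke}. The new step is an inequality that controls this point under linear contractions.

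\subsection{Notation}
Inequalities, $|\cdot|$, $\max$ and the positive part $(\cdot)_+$ act elementwise. The vector of ones is $\one$, the unit vectors are $e_i$, and $C_j$ is row $j$ of $C$. A matrix is Metzler when it has no negative entry off the diagonal.

\section{Problem Set Up}
We study the system
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),
\end{equation}
with $x(t)\in\R^n_+$ and $x(0)=\chi$ given. An error in $\chi$ can be absorbed in $w(0)$. At time $t\ge1$ the observer receives $u(t-1)$, the measurement $y(t)\in\R^m_+$, and a set $\mathcal V(t)=\prod_j\mathcal V_j(t)$ of admissible noise values. Each $\mathcal V_j(t)$ is a closed interval containing zero, possibly unbounded. These data form the \emph{record}. The state-dependent bound $0\le v\le Cx$ of~\cite{Source} is the case $\mathcal V_j(t)=[0,y_j(t)/2]$. For weights $\psi>0$ and $\theta\ge0$, the energy is
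\begin{equation}\label{energy}
J_T(w,v)=\sum_{t=1}^T\big(\psi^\top|w(t-1)|+\theta^\top|v(t)|\big).
\end{equation}

\begin{defn}
Let $0\le\eps<1$. An \emph{$\eps$-explanation} of a record of length $T$ is a triple $(x,w,v)$ that satisfies the state equation in~\eqref{sys}, with $x(0)=\chi$, and
\begin{equation}\label{tol}
x(t)\ge0,\quad v(t)\in\mathcal V(t),\quad |y(t)-Cx(t)-v(t)|\le\eps\max\{y(t),Cx(t)\}
\end{equation}
for $1\le t\le T$. A record is \emph{feasible} if it has a $0$-explanation. The minimum energy $J_T^*$ is the infimum of~\eqref{energy} over its $0$-explanations.
\end{defn}

An \emph{$\eps$-observer} chooses $\bar x(t)$ and $\bar v(t)$ from the data received up to time $t$, starting at $\bar x(0)=\chi$. Together with the corrections
\[
\bar w(t-1)=\bar x(t)-A\bar x(t-1)-Bu(t-1),
\]
these choices must form an $\eps$-explanation of every feasible record.

\begin{prob}[Causal $L_1$ minimum energy estimation]\label{problem}
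Find an $\eps$-observer with a small \emph{ratio} $\rho$, meaning that $J_T(\bar w,\bar v)\le\rho J_T^*$ for every $T$ and every feasible record.
\end{prob}

The logarithmic bound uses the following hypotheses.

\begin{ass}\label{ass}
\leavevmode
\begin{enumerate}[(a)]
\item The system is compartmental for the weights $\psi$: $A\ge0$ and $\psi^\top A\le\psi^\top$.
\item $Bu(t)\ge0$ for all $t$.
\item $C\ge0$, and row $j$ of $C$ has $d_j$ nonzero entries, where $1\le d_j\le d$.
\end{enumerate}
\end{ass}

Neither observability nor asymptotic stability is required.

\begin{rem}
The problem in~\cite{Source} is posed in continuous time, imposes $|w|\le Hv$, and has the signed cost $\psi^\top w+\theta^\top v$. If $\psi>0$ and $H^\top\psi\le\kappa\theta$ with $\kappa<1$, that cost is at least $(1-\kappa)/(1+\kappa)$ times $\psi^\top|w|+\theta^\top|v|$. Our bounds compare the observer with all explanations, including those that obey the coupling. The observer's own corrections are not required to obey it.
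\end{rem}

\begin{exmp}\label{ex:future}
In the problem of~\cite{Source}, take $\dot x=w$, $y=x+v$, $|w|\le v$, $0\le v\le x$, initial state $1$ and cost $\int v$. If $y\equiv2$, the unique optimal trajectory satisfies $\dot x=y-x$, in agreement with~\cite[Thm.~1]{Source}. Now let $y$ drop to $1$ after one time unit. The record is explained by $x\equiv1$, but the previous trajectory has $x>y$ after the drop and is inadmissible. Thus no causal observer generates the optimal trajectory on both records.
\end{exmp}

\section{Main Results}
\subsection{A Logarithmic Ratio}\label{sec:main}
Fix $0<\eps<1$, and put $\delta=\eps/(4d)$ and $\Lambda=\ln(1/\delta)$. For $\xi\in\R^n_+$ and $a\ge0$ with $C_j\xi+a>0$, define the direction $g_j(\xi,a)\in\R^n_+$ by
\begin{equation}\label{gain}
g_j(\xi,a)_i=\frac{C_{ji}\xi_i+\delta a}{\psi_i\,(C_j\xi+d_j\delta a)}\quad\text{if }C_{ji}>0,
\end{equation}
and $g_j(\xi,a)_i=0$ otherwise. Then $\psi^\top g_j=1$. A correction in this direction is shared among the states in proportion to their contributions to the reading, with a small uniform share added.

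At time $t$ the observer starts from the prediction $\xi=A\bar x(t-1)+Bu(t-1)$. Each sensor has a counter $\mu_j$, reset to zero, that records the energy spent on its behalf. Omitting $t$, let $\ell_j\le y_j\le h_j$ be the endpoints of the interval
\[
I_j=\{y_j-\nu:\ \nu\in\mathcal V_j,\ \theta_j|\nu|\le\mu_j\},
\]
which widens as $\mu_j$ grows. The following operations are performed one at a time, in any order, until none applies. Primes denote derivatives in an auxiliary variable.
\begin{itemize}
\item \emph{Raise.} If $C_j\xi<\ell_j-\eps y_j$, follow $\xi'=g_j(\xi,y_j)$, $\mu_j'=1$, until $C_j\xi\ge\ell_j-\eps y_j/2$.
\item \emph{Lower.} If $(1-\eps)C_j\xi>h_j$, follow $\xi'=-g_j(\xi,0)$, $\mu_j'=1$, until $(1-\eps/2)C_j\xi\le h_j$.
\end{itemize}
Finally, set $\bar x(t)=\xi$, and choose $\bar v_j(t)$ so that $y_j-\bar v_j(t)$ is the point of $I_j$ nearest to $C_j\xi$.

\begin{thm}\label{thm:main}
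Let Assumption~\ref{ass} hold and let $0<\eps<1$. On a feasible record, each update ends after finitely many operations. The procedure is an $\eps$-observer with ratio
\begin{equation}\label{rho}
\rho_{\eps,d}=\frac8\eps\ln\frac{14d}{\eps}.
\end{equation}
The same holds if $A$ and $C$ vary with time, satisfy Assumption~\ref{ass} at each time, and become known only when they are used.
\end{thm}

\begin{rem}
Only the $n$ numbers $\bar x(t)$ are kept between updates. An operation of sensor $j$ reads and changes only the states measured by that sensor. No design equation has to be solved. The number of operations in an update depends on the data, and we claim no uniform bound for it.
\end{rem}

The proof rests on two lemmas about the storage function
\[
V(x,\xi)=\sum_i\psi_i\,\varphi(x_i,\xi_i),\qquad \varphi(a,b)=\max_{\delta\le p\le1/\delta}\big[a\ln p+(1-p)b\big].
\]
Without the bounds on $p$, this would be the weighted relative entropy.

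\begin{lem}\label{lem:V}
Let $x,x',\xi,b\in\R^n_+$.
\begin{enumerate}[(i)]
\item $V(x,\xi)\ge0$ and $V(x,x)=0$.
\item $|V(x,\xi)-V(x',\xi)|\le\Lambda\,\psi^\top|x-x'|$.
\item If $A\ge0$ and $\psi^\top A\le\psi^\top$, then $V(Ax+b,A\xi+b)\le V(x,\xi)$.
\item $V(x,\cdot)$ is continuously differentiable on $\R^n_+$, with $\partial V/\partial\xi_i=\psi_i(1-p_i)$. Here $p_i$ is the point of $[\delta,1/\delta]$ nearest to $x_i/\xi_i$, where $0/0=0$ and $a/0=\infty$ for $a>0$.
\end{enumerate}
\end{lem}
\begin{proof}
Item (i) follows from the choice $p=1$ and from $\ln p\le p-1$. Item (ii) follows from $|\ln p|\le\Lambda$. As a maximum of linear forms, $\varphi$ is subadditive and positively homogeneous. Since $\varphi(b_i,b_i)=0$,
\[
\varphi\big((Ax+b)_i,(A\xi+b)_i\big)\le\sum_kA_{ik}\varphi(x_k,\xi_k).
\]
Multiplying by $\psi_i$, summing, and using $\varphi\ge0$ gives (iii). For (iv), if $x_i>0$, the maximizer is unique, equals $p_i$, and is continuous in $\xi_i$. If $x_i=0$, then $\varphi(0,\xi_i)=(1-\delta)\xi_i$.
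\end{proof}

The second lemma bounds the effect of a correction. The parameter $\tau$ is the fraction of the true noise that the observer already allows for.

\begin{lem}\label{lem:step}
Let $x,\xi\in\R^n_+$, $y_j\ge0$ and $0<\tau\le1$. Put $s=C_jx$, $\bar s=C_j\xi$ and $s_\tau=(1-\tau)y_j+\tau s$. Suppose that either
\begin{enumerate}[(a)]
\item $y_j>0$, $\ \bar s\le\min\{y_j,s_\tau\}-\eps y_j/2$, and $D=\nabla_\xi V(x,\xi)^\top g_j(\xi,y_j)$, or
\item $\bar s>0$, $\ (1-\eps/2)\bar s\ge s_\tau$, and $D=-\nabla_\xi V(x,\xi)^\top g_j(\xi,0)$.
\end{enumerate}
Then $D\le\min\{1/\delta,1/\tau\}$. If $\tau=1$, then $D\le-\eps/4$.
\end{lem}
\begin{proof}
(a) For each $i$, either $p_i=1/\delta$ or $p_i\xi_i\ge x_i$. In both cases
\[
p_i(C_{ji}\xi_i+\delta y_j)\ge\min\{C_{ji}x_i,y_j\}.
\]
Summed over the support of $C_j$, the right side is at least $\min\{s,y_j\}$. Since $d_j\delta\le\eps/4$, Lemma~\ref{lem:V}(iv) gives
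\[
D\le1-\frac{\min\{s,y_j\}}{\bar s+\eps y_j/4}\le1.
\]
If $\tau=1$, the numerator exceeds the denominator by at least $\eps y_j/4$, and the denominator is at most $y_j$. Hence $D\le-\eps/4$.

(b) We have $p_i\le1/\delta$ and $p_i\xi_i\le x_i+\delta\xi_i$. Therefore
\[
D=\frac1{\bar s}\sum_ip_iC_{ji}\xi_i-1\le\min\Big\{\frac1\delta,\frac s{\bar s}+\delta\Big\}-1.
\]
The first claim follows from $\bar s\ge s_\tau\ge\tau s$. If $\tau=1$, then $s/\bar s\le1-\eps/2$, and $\delta\le\eps/4$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
During an operation of sensor $j$, the reading $C_j\xi$ moves monotonically. Its speed lies between the smallest and the largest positive value of $C_{ji}/\psi_i$. Each operation therefore has finite length. A lowering decreases the coordinates multiplicatively and ends, at the latest, when $C_j\xi$ reaches zero. Hence $\xi$ stays nonnegative.

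Fix any $0$-explanation $(x,w,v)$ and consider the update at time $t$. While sensor $j$ operates, put
\[
\tau=\min\{1,\mu_j/(\theta_j|v_j(t)|)\},
\]
with $\tau=1$ if the denominator vanishes. Then $\tau v_j(t)\in\mathcal V_j$ and $\theta_j|\tau v_j(t)|\le\mu_j$. Thus $s_\tau=y_j-\tau v_j(t)$ lies in $I_j$, and Lemma~\ref{lem:step} applies with $x=x(t)$ whenever $\tau>0$.

The derivative of $V(x(t),\xi)+\frac\eps4\sum_j\mu_j$ is consequently nonpositive when $\tau=1$. The total increase caused by sensor $j$ while $\tau<1$ is at most
\[
\theta_j|v_j(t)|\int_0^1\Big(\min\Big\{\frac1\delta,\frac1\tau\Big\}+\frac\eps4\Big)d\tau\le\Big(\Lambda+\frac54\Big)\theta_j|v_j(t)|.
\]
At the start of the update, Lemma~\ref{lem:V}(ii) and (iii) give
\[
V(x(t),\xi)\le V(x(t-1),\bar x(t-1))+\Lambda\psi^\top|w(t-1)|.
\]
At every stage of the update we therefore have
\begin{multline}\label{diss}
V(x(t),\xi)+\frac\eps4\sum_j\mu_j\le V(x(t-1),\bar x(t-1))\\+\Big(\Lambda+\frac54\Big)\big(\psi^\top|w(t-1)|+\theta^\top|v(t)|\big).
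\end{multline}

In particular, the total length $\sum_j\mu_j$ is bounded. A raise of sensor $j$ increases $C_j\xi-\ell_j$ by at least $\eps y_j/2>0$. It does so at bounded speed, because $\ell_j$ is Lipschitz in $\mu_j$. There are thus finitely many raises. In a stretch without raises, $\xi$ does not increase and no $h_j$ decreases, so each sensor lowers at most once. Hence the update ends.

The stopping condition and the choice of $\bar v(t)$ give~\eqref{tol}. Both $\psi^\top|\bar w(t-1)|$ and $\theta^\top|\bar v(t)|$ are at most the final value of $\sum_j\mu_j$. Summing~\eqref{diss} over $t$ and using Lemma~\ref{lem:V}(i), we obtain
\[
J_T(\bar w,\bar v)\le\frac8\eps\Big(\Lambda+\frac54\Big)J_T(w,v).
\]
Since $4e^{5/4}<14$ and the explanation was arbitrary, \eqref{rho} follows. Each step used only the matrices of the current time.
\end{proof}

\subsection{Continuous Time}\label{sec:cont}
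When the noise has no hard bounds, the counters can be dropped in continuous time. Pass the residual through a relative dead zone,
\[
\bar v=\big((1-\eps)y-C\bar x\big)_+-\big((1-\eps)C\bar x-y\big)_+,
\]
so that $|y-C\bar x-\bar v|\le\eps\max\{y,C\bar x\}$. Let column $j$ of $K(\bar x,y)$ be $\theta_jg_j(\bar x,y_j)$ if $\bar v_j>0$, $\theta_jg_j(\bar x,0)$ if $\bar v_j<0$, and zero otherwise. The observer is
\begin{equation}\label{ode}
\dot{\bar x}=A\bar x+Bu+K(\bar x,y)\bar v,\qquad\bar x(0)=\chi.
\end{equation}
Its gain has the sparsity of $C^\top$.

\begin{thm}\label{thm:cont}
Let $0<\eps<1$, let $A$ be Metzler with $\psi^\top A\le0$, and let $C$ satisfy Assumption~\ref{ass}(c). Let $Bu$ and $y$ be nonnegative and locally integrable. Then~\eqref{ode} has a unique nonnegative solution on $[0,\infty)$. Put $\bar w=K\bar v$. For every absolutely continuous $x\ge0$ with $x(0)=\chi$, $\dot x=Ax+Bu+w$ and $y=Cx+v$, and every $T$,
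\[
\int_0^T\big(\psi^\top|\bar w|+\theta^\top|\bar v|\big)dt\le\rho_{\eps,d}\int_0^T\big(\psi^\top|w|+\theta^\top|v|\big)dt.
\]
\end{thm}
\begin{proof}
The contribution of sensor $j$ to $K\bar v$ is homogeneous of degree one in the nonnegative variables $y_j$ and $C_{ji}\bar x_i$. It is Lipschitz on their unit simplex, since the denominators in~\eqref{gain} are bounded away from zero where they are used. It is therefore globally Lipschitz. Component $i$ of the vector field is nonnegative when $\bar x_i=0$. This proves existence, uniqueness and positivity.

The function $V(x(t),\bar x(t))$ is absolutely continuous. For almost every $t$,
\begin{align*}
x(t+h)&=(I+hA)x+hBu+hw+o(h),\\
\bar x(t+h)&=(I+hA)(\bar x+h\bar w)+hBu+o(h).
\end{align*}
For small $h>0$, the matrix $I+hA$ satisfies Assumption~\ref{ass}(a), and $\bar x+h\bar w\ge0$. Lemma~\ref{lem:V} gives
\[
\dot V\le\Lambda\psi^\top|w|+\sum_{j:\,\bar v_j\ne0}\theta_j|\bar v_j|D_j,
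\]
where $D_j$ is the derivative in Lemma~\ref{lem:step}(a) if $\bar v_j>0$, and that in (b) if $\bar v_j<0$. The hypotheses of that lemma hold with $\tau=\min\{1,|\bar v_j|/|v_j|\}$, because $|s_\tau-y_j|\le|\bar v_j|$. Whether $\tau=1$ or $\tau<1$, we get $|\bar v_j|(D_j+\eps/4)\le\frac54|v_j|$. Thus
\[
\dot V+\frac\eps4\theta^\top|\bar v|\le\Lambda\psi^\top|w|+\frac54\theta^\top|v|.
\]
Integrate, and use $\psi^\top|\bar w|\le\theta^\top|\bar v|$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}
We return to discrete time. Call an observer \emph{linear} if each $\bar x(t)$ is an affine function of $y(1),\dots,y(t)$. This includes Kalman filters and Luenberger observers of any order with gains scheduled in time. \emph{Mortensen's filter} takes $\bar x(t)$ to be the endpoint of a minimum energy $0$-explanation of the record up to time $t$.

\begin{thm}\label{thm:lower}
In each item below there is a time-invariant system with one sensor that satisfies Assumption~\ref{ass} and has the stated property. One may take either $\mathcal V(t)=\R$ or $\mathcal V(t)=[0,y(t)/2]$.
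\begin{enumerate}[(i)]
\item Let $0<\eps\le1/20$ and $d\ge\eps^{-12}$. Every $\eps$-observer has ratio at least $(\ln d)/(5000\,\eps)$.
\item Let $d\ge2$ be a power of two and $n=2d$. Every $0$-observer has ratio at least $\sqrt{d-1}/4$. For $\eps\le1/8$, every linear $\eps$-observer has ratio at least $(d-1)/8$, even if its estimates may be negative.
\item Let $d\ge3$ be odd. Mortensen's filter has ratio at least $d/2$.
\end{enumerate}
\end{thm}

\begin{rem}
In the range of (i), $\ln(14d/\eps)\le\frac76\ln d$, so Theorem~\ref{thm:main} is sharp up to an absolute constant. The gap in (ii) also concerns prediction accuracy. On the records used below, the one-step output errors of a linear predictor sum to at least $(d-1)/2$ on average. For the observer of Theorem~\ref{thm:main}, inequality~\eqref{pred} shows that the errors in excess of $2\eps$ sum to at most $2\rho_{\eps,d}$.
\end{rem}

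The proof uses an adversary on the vertices of a cube, as in~\cite{Friedman,BBLS}, the fourth moment method~\cite{Berger}, and an orthogonality argument known from learning theory~\cite{Warmuth}.

\begin{proof}
Throughout, $\psi=\one$, $\chi=0$ and $u=0$. In (i) and (ii), $\theta=1$, the entries of $C$ are $0$ or $1$, and $0\le y\le1$. Let $\hat y(t)=CA\bar x(t-1)$ and $E(t)=\one^\top|\bar w(t-1)|+|\bar v(t)|$. From~\eqref{tol},
\[
|y-C\bar x|\le|\bar v|+\eps\big(1+|y-C\bar x|\big).
\]
Also $|C\bar x(t)-\hat y(t)|\le\one^\top|\bar w(t-1)|$. For $\eps\le1/2$ it follows that
\begin{equation}\label{pred}
|y(t)-\hat y(t)|\le2E(t)+2\eps.
\end{equation}
Suppose that all $2^N$ records with $y(t)=(1\pm\gamma)/2$, $1\le t\le N$, have $J_N^*\le1$. Since $\hat y(t)$ depends only on earlier data, the signs can be chosen successively so that $|y(t)-\hat y(t)|\ge\gamma/2$. Every $\eps$-observer then has ratio
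\begin{equation}\label{cube}
\rho\ge N(\gamma/4-\eps).
\end{equation}

(i) Let $k$ be the largest power of two with $k\le1/(192\eps^2)$, so that $k\ge2$. Put $l=\lfloor(\log_2d)/12\rfloor$, $N=kl$ and $\gamma=1/\sqrt{3k}$. Then $\gamma\ge8\eps$.

Choose uniformly one of the $k^4$ polynomials of degree at most three over the field $\mathbb F_k$. Evaluate it at all $k$ points, and map half of the field elements to $1$ and the others to $-1$. This gives a random vector $g\in\{\pm1\}^k$ with four-wise independent uniform entries. For $z\in\R^k$ we have $\mathbb E(g^\top z)^2=\|z\|_2^2$ and $\mathbb E(g^\top z)^4\le3\|z\|_2^4$. H\"older's inequality gives
\[
\mathbb E|g^\top z|\ge\|z\|_2/\sqrt3\ge\gamma\|z\|_1.
\]
Let $G$ be the matrix with $N$ rows whose $k^42^l$ columns are the vectors $(\beta_1g,\dots,\beta_lg)$, $\beta\in\{\pm1\}^l$. At $z=(z_1,\dots,z_l)$, the support function of these columns equals
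\[
\max_g\sum_{i=1}^l|g^\top z_i|\ge\sum_{i=1}^l\mathbb E|g^\top z_i|\ge\gamma\|z\|_1.
\]
Their convex hull therefore contains $[-\gamma,\gamma]^N$.

For each column $c$, form a line of compartments $(c,1),\dots,(c,N)$. The matrix $A$ advances all mass one position and discards it at the end of the line. Put $C_{(c,t)}=(1+G_{tc})/2$. If $w(0)$ places a probability vector $p$ on the first positions, the noiseless output is $y(t)=(1+(Gp)_t)/2$. Hence~\eqref{cube} applies. Since $k>1/(384\eps^2)$ and $l\ge(\log_2d)/24$,
\[
\rho\ge\frac{N\gamma}8=\frac{l\sqrt k}{8\sqrt3}\ge\frac l{272\,\eps}\ge\frac{\ln d}{5000\,\eps}.
\]
The number of states is $k^5l\,2^l\le\eps^{-10}4^l\le d$, so Assumption~\ref{ass}(c) holds.

(ii) Index the states by $(\sigma,a)\in\{\pm1\}\times\mathbb F_d$. Let $\alpha$ generate the multiplicative group of $\mathbb F_d$, and let $\operatorname{Tr}$ be the trace onto $\mathbb F_2$. Let $A$ move the mass at $(\sigma,a)$ to $(\sigma,\alpha a)$, and put $C_{(\sigma,a)}=(1+\sigma(-1)^{\operatorname{Tr}a})/2$. This row has $d$ nonzero entries. A unit mass placed at $(\sigma,a)$ by $w(0)$ produces
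\[
y(t)=(1+G_t)/2,\qquad G_t=\sigma(-1)^{\operatorname{Tr}(\alpha^{t-1}a)}.
\]
Take $N=d-1$. For uniform $(\sigma,a)$, the signs $G_1,\dots,G_N$ have mean zero and are uncorrelated, because the powers $\alpha^{t-1}$ are distinct. Thus $\mathbb E(z^\top G)^2=\|z\|_2^2$. By the symmetry in $\sigma$,
\[
\max_{\sigma,a}z^\top G\ge\|z\|_2\ge\|z\|_1/\sqrt N.
\]
As in (i), \eqref{cube} holds with $\gamma=1/\sqrt N$. This proves the first claim.

For a linear observer, $\hat y(t)$ is affine in $G_1,\dots,G_{t-1}$. Hence
\[
\mathbb E|y(t)-\hat y(t)|\ge\mathbb E\big[G_t(y(t)-\hat y(t))\big]=1/2.
\]
By~\eqref{pred}, its expected energy is at least $N(1/4-\eps)\ge N/8$. Each of these records has $J_N^*\le1$, which proves the second claim.

(iii) Write $d=2N-1$ and take $\theta=2$. Use $N$ lines of length $N$, with $A$ as in (i). Choose $1\ge a_1>\dots>a_N>1/2$. Put $C_{(c,1)}=a_c$ for all $c$, put $C_{(c,c+1)}=1/2$ for $c<N$, and let the other entries vanish. The record is $y(1)=1$ and $y(2)=\dots=y(N)=0$.

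Consider a $0$-explanation up to time $t$. For $c<t$, the mass $x_{(c,1)}(1)$ must be removed along its line or accounted for as noise at time $c+1$. Either choice costs one per unit of mass, and these costs are disjoint for different $c$. Therefore
\[
J_t\ge\one^\top x(1)+\sum_{c<t}x_{(c,1)}(1)+2|v(1)|,\qquad Cx(1)+v(1)=1.
\]
In this bound, a unit of the first reading costs $1/a_c<2$ if it is supplied by $(c,1)$ with $c\ge t$, and at least $2$ otherwise. The unique minimum energy explanation thus has $w(0)=e_{(t,1)}/a_t$ and no other disturbance or noise. Mortensen's estimate is $e_{(t,t)}/a_t$, which changes line at every step. Its corrections have total energy at least $1+2(N-1)=d$, while $J_N^*<2$.
\end{proof}

\subsection{Exact Explanations and Worst-Case Estimation}\label{sec:exact}
By Theorem~\ref{thm:lower}(ii), a polynomial loss cannot be avoided when $\eps=0$. We now show that the loss is at most polynomial. Define the transient growth
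\[
M=\sup_{t\ge0}\,\max_i\ \psi^\top|A^te_i|/\psi_i.
\]
It is finite exactly when $A$ is Lyapunov stable, and it equals $1$ under Assumption~\ref{ass}(a).

\begin{thm}\label{thm:exact}
Let $A,B,C$ be constant real matrices with $M<\infty$. There is a $0$-observer with ratio
\[
\rho_0=\pi n^{5/2}(n+3)M.
\]
Conversely, let $A\ge0$, $C=I$, $\theta=0$, $\chi=0$ and $\mathcal V_j(t)=[0,y_j(t)/2]$. Then every $0$-observer has ratio at least $M/4$, so none has a finite ratio if $M=\infty$.
\end{thm}

The observer is obtained from the next proposition. For $A=I$ this is Sellke's theorem~\cite{Sellke}, which has the constant $n+1$. The order $n$ cannot be improved~\cite{Christianson}.

\begin{prop}\label{prop:steiner}
Let $\|\cdot\|$ be a Euclidean norm on $\R^n$ with $\|A\|\le1$. Consider $x(t+1)=Ax(t)+b(t)+w(t)$ with $x(0)=\chi$. At time $t$, let $b(t-1)$ and a proper, lower semicontinuous, convex function $f_t:\R^n\to[0,\infty]$ be revealed. There is a causal choice of $\bar x(t)$ such that, for every trajectory $x$ and every $T$,
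\[
\sum_{t=1}^T\big(\|\bar w(t-1)\|+f_t(\bar x(t))\big)\le(n+3)\sum_{t=1}^T\big(\|w(t-1)\|+f_t(x(t))\big).
\]
\end{prop}

Use orthonormal coordinates. Write $\langle\cdot\rangle_{\mathbb B}$ and $\langle\cdot\rangle_{\mathbb S}$ for averages over $q$ in the unit ball $\mathbb B$ and the unit sphere $\mathbb S$. For $U$ finite and concave near $\mathbb B$, put
\[
\Phi(U)=\langle U\rangle_{\mathbb S},\qquad\Psi(U)=\langle U\rangle_{\mathbb B},\qquad S(U)=-\langle\nabla U\rangle_{\mathbb B}=-n\langle qU\rangle_{\mathbb S}.
\]
The last equality is the divergence theorem, and $S$ is the functional Steiner point. It does not commute with linear maps. The following lemma shows that for a contraction the discrepancy is paid for by an increase in $\Phi$.

\begin{lem}\label{lem:contr}
Let $\|A\|\le1$ and $\tilde U(q)=U(A^\top q)-q^\top b$. Then $\Psi(\tilde U)\ge\Psi(U)$ and
\[
\|S(\tilde U)-AS(U)-b\|\le n\big(\Phi(\tilde U)-\Phi(U)\big).
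\]
\end{lem}
\begin{proof}
The linear term shifts $S$ by $b$ and leaves $\Phi$ and $\Psi$ unchanged, so assume $b=0$. All three functionals are continuous under uniform convergence on $\mathbb B$. We may thus take $U$ smooth, by mollification, and $A$ invertible. An orthogonal factor of $A$ rotates $S$ and preserves $\Phi$ and $\Psi$. By the polar decomposition, it suffices to treat $A=e^{-\Gamma}$ with $\Gamma$ symmetric and positive semidefinite.

Let $U_\tau(q)=U(e^{-\tau\Gamma}q)$ for $0\le\tau\le1$. Then $\partial_\tau U_\tau=-q^\top\Gamma\nabla U_\tau$. By concavity,
\[
Z:=-\operatorname{tr}(\Gamma\nabla^2U_\tau)\ge0.
\]
With $\omega=(1-\|q\|^2)/2$, integration by parts gives $\langle q_kF\rangle_{\mathbb B}=\langle\omega\,\partial_kF\rangle_{\mathbb B}$ for smooth $F$. The divergence theorem and this identity yield, respectively,
\[
n\frac d{d\tau}\Phi(U_\tau)=\langle Z\rangle_{\mathbb B},\qquad\frac d{d\tau}\Psi(U_\tau)=\langle\omega Z\rangle_{\mathbb B}\ge0.
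\]
Using the identity twice more, $\langle\nabla^2U_\tau\Gamma q\rangle_{\mathbb B}=-\langle\omega\nabla Z\rangle_{\mathbb B}=-\langle qZ\rangle_{\mathbb B}$. Hence
\[
\frac d{d\tau}S(U_\tau)=\langle\Gamma\nabla U_\tau+\nabla^2U_\tau\Gamma q\rangle_{\mathbb B}=-\Gamma S(U_\tau)-\langle qZ\rangle_{\mathbb B}.
\]
Variation of constants, with $\|e^{-\tau\Gamma}\|\le1$ and $\|q\|\le1$, gives
\[
\|S(U_1)-e^{-\Gamma}S(U_0)\|\le\int_0^1\langle Z\rangle_{\mathbb B}\,d\tau=n\big(\Phi(U_1)-\Phi(U_0)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steiner}]
Put $\lambda=1+1/n$. Let $W_0$ be zero at $\chi$ and infinite elsewhere. Define the cost-to-come by
\[
W_t^-(\xi)=\inf_z\big[W_{t-1}(z)+\lambda\|\xi-Az-b(t-1)\|\big],\qquad W_t=W_t^-+f_t.
\]
Then $W_t^-$ is finite and convex, and $W_t$ is proper, convex and lower semicontinuous. Let $U_t(q)=\inf_\xi[W_t(\xi)-q^\top\xi]$, and define $U_t^-$ in the same way. For $\|q\|\le\lambda$,
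\[
U_0(q)=-q^\top\chi,\qquad U_t^-(q)=U_{t-1}(A^\top q)-q^\top b(t-1)\le U_t(q).
\]
By induction these concave functions are finite on the ball of radius $\lambda$. They are bounded on a ball of radius $\lambda'\in(1,\lambda)$, so $W_t(\xi)-\lambda'\|\xi\|$ is bounded below. For $q\in\mathbb B$, the infimum defining $U_t(q)$ is therefore attained at some $\xi_q$, and $\xi_q=-\nabla U_t(q)$ for almost every $q$. We choose
\[
\bar x(t)=S(U_t)=\langle\xi_q\rangle_{\mathbb B}.
\]

The measurement step is handled as in~\cite{Sellke}. Since $U_t\ge U_t^-$, the spherical formula for $S$ gives
\[
\|S(U_t)-S(U_t^-)\|\le n\big(\Phi(U_t)-\Phi(U_t^-)\big).
\]
Moreover, $U_t^-(q)\le W_t^-(\xi_q)-q^\top\xi_q=U_t(q)-f_t(\xi_q)$. By Jensen's inequality, $f_t(\bar x(t))\le\Psi(U_t)-\Psi(U_t^-)$. Applying Lemma~\ref{lem:contr} to the prediction step, we obtain
\[
\|\bar w(t-1)\|\le n\big(\Phi(U_t)-\Phi(U_{t-1})\big),\qquad f_t(\bar x(t))\le\Psi(U_t)-\Psi(U_{t-1}).
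\]
Both sums telescope. We have $\Phi(U_0)=\Psi(U_0)=0$, and concavity bounds $\Phi(U_T)$ and $\Psi(U_T)$ by $U_T(0)$. Finally, $U_T(0)$ is at most $\lambda$ times the cost of any trajectory, and $(n+1)\lambda\le n+3$.
\end{proof}

It remains to replace the weighted $1$-norm by a Euclidean norm in which $A$ is a contraction. The next lemma combines known facts from operator theory. A functional calculus bound linear in $n$ is due to Vitse~\cite{Vitse}.

\begin{lem}\label{lem:norm}
If $M<\infty$, there is a Euclidean norm with $\|A\|\le1$ and
\[
\|x\|\le\psi^\top|x|\le\pi n^{5/2}M\|x\|.
\]
\end{lem}
\begin{proof}
Scale the coordinates so that $\psi=\one$. All entries of all powers of $A$ are then bounded by $M$. Norms satisfying the displayed bounds form a compact set. By treating $rA$ and letting $r\uparrow1$, we may assume that the spectrum lies in the open unit disk.

Let $f$ be a polynomial bounded by one on the disk. The analytic function of least supremum norm that interpolates $f$ at the eigenvalues, with multiplicities, has the form $c\beta$. Here $|c|\le1$ and $\beta$ is a Blaschke product of degree at most $n-1$~\cite[Ch.~8]{Duren}. Thus $f(A)=c\beta(A)$. Hardy's inequality $\sum_k|\hat g_k|/(k+1)\le\pi\|g\|_{H^1}$~\cite[Ch.~3]{Duren}, applied to $g=\beta'$ with $\|\beta'\|_{H^1}=\deg\beta$, gives
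\[
\sum_k|\hat\beta_k|\le1+\pi(n-1)\le\pi n.
\]
Every entry of $f(A)$ therefore has modulus at most $\pi nM$.

By the Hahn--Banach and Riesz theorems, each functional $f\mapsto f(A)_{ij}$ is integration against a measure $\nu_{ij}$ on the unit circle, of total variation at most $\pi nM$. Let $F(z)=\sum_kF_kz^k$ be a matrix polynomial with $\|F(z)\|_2\le1$ on the disk. The matrix $\sum_kA^k\otimes F_k$ consists of $n\times n$ blocks $\int F\,d\nu_{ij}$, so its norm is at most $\pi n^2M$.

Paulsen's theorem~\cite[Ch.~9]{Paulsen} states that if $\|\sum_kA^k\otimes F_k\|_2\le\kappa$ for all such $F$, then $\|PAP^{-1}\|_2\le1$ for some complex $P$ with $\|P\|_2\|P^{-1}\|_2\le\kappa$. Normalize $\|P\|_2=1$ and take $\|x\|=\|Px\|_2$ on $\R^n$. The claim follows from $\|x\|_2\le\|x\|_1\le\sqrt n\|x\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $f_t(x)=\theta^\top|y(t)-Cx|$ if $x\ge0$ and $y(t)-Cx\in\mathcal V(t)$, and $f_t(x)=\infty$ otherwise. Apply Proposition~\ref{prop:steiner} with $b=Bu$ and the norm of Lemma~\ref{lem:norm}. Since $f_t(\bar x(t))$ is finite, the choice $\bar v=y-C\bar x$ gives a $0$-explanation. The two norm inequalities give the ratio $\rho_0$.

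For the converse, take $u=0$, fix $i$ and $T$, and let $z(t)=A^{t-1}e_i$. Put $y(t)=2z(t)$ for $t<T$, and let $y(T)$ be either $z(T)$ or $4z(T)$. These records are explained by $x=z$ and $x=2z$, respectively, with energy at most $2\psi_i$. The observer makes the same prediction for time $T$ on both. It must choose $\bar x(T)\le z(T)$ on the first and $\bar x(T)\ge2z(T)$ on the second. One of its two corrections therefore costs at least $\psi^\top z(T)/2$. Taking the supremum over $i$ and $T$ gives $M/4$.
\end{proof}

\begin{rem}
Mortensen's rule minimizes the cost-to-come. The observer above averages the minimizers of its linear perturbations. Unlike the observer of Theorem~\ref{thm:main}, it stores a whole function.
\end{rem}

Estimation against adversarial disturbances is listed as an open direction in~\cite{Source}. For the energy~\eqref{energy}, one observer solves that problem up to the factor $1+\rho_0$ for all error seminorms at once.

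\begin{cor}\label{cor:worst}
Let $M<\infty$, and let $\mathcal N$ be any seminorm on state trajectories of length $T$. Suppose that some estimator $\check x$, which may be nonlinear and noncausal, satisfies $\mathcal N(x-\check x)\le\gamma J_T(w,v)$ for every $0$-explanation of every record in a given class. Then, for the same explanations, the observer of Theorem~\ref{thm:exact} satisfies
\[
\mathcal N(x-\bar x)\le(1+\rho_0)\,\gamma\,J_T(w,v).
\]
\end{cor}
\begin{proof}
Both $x$ and $\bar x$ explain the same record. Hence
\[
\mathcal N(x-\bar x)\le\mathcal N(x-\check x)+\mathcal N(\bar x-\check x)\le\gamma J_T(w,v)+\gamma\rho_0J_T^*.\qedhere
\]
\end{proof}

\subsection{Unstable Systems}\label{sec:unstable}
When noise carries a cost, growth can be offset by output injection.

\begin{cor}\label{cor:H}
Let $H\in\R^{n\times m}_+$ satisfy $H^\top\psi\le\theta$. Suppose that the hypotheses for the upper bound of Theorem~\ref{thm:main}, \ref{thm:cont} or~\ref{thm:exact} hold with $A-HC$ in place of $A$. Run the corresponding observer with state matrix $A-HC$ and input $Bu+Hy$. Let $\bar w'$ be its correction, and put
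\[
\bar w=\bar w'+H\bar v,\qquad r=y-C\bar x-\bar v.
\]
Then $\bar x$ satisfies the original state equation with disturbance $\bar w+Hr$. The energy of $(\bar w,\bar v)$ obeys the bound of that theorem with the ratio multiplied by four. Here $|r|\le\eps\max\{y,C\bar x\}$, and $r=0$ for the observer of Theorem~\ref{thm:exact}.
\end{cor}
\begin{proof}
In discrete time, set $y(0)=C\chi$ and $v(0)=\bar v(0)=0$. Every exact explanation of the original system is one of the modified system, with disturbance $w-Hv$. Since $\psi^\top|Hv|\le\theta^\top|v|$, this at most doubles its energy. For the same reason, passing from $\bar w'$ to $\bar w$ at most doubles the observer's energy. The state equation follows from $H(y-C\bar x)=H\bar v+Hr$.
\end{proof}

\begin{rem}
Suppose that $A-HC$ is Metzler and that $(C,A)$ is $H$-detectable in the sense of~\cite{Source}, that is, $A-LC$ is Hurwitz for some $|L|\le H$. Then $A-HC\le A-LC$ is Hurwitz as well. Linear programming gives $\psi>0$ with $\psi^\top(A-HC)\le0$, and the continuous-time case of Corollary~\ref{cor:H} applies with any $\theta\ge H^\top\psi$.
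\end{rem}

\section{Example: Irrigation network}
Consider the channel of~\cite[Sec.~4]{Source} with an even number $n$ of sections. Its continuous-time matrix $A$ is tridiagonal, with $-0.8$ on the diagonal and $0.5$ beside it, and is unstable for $n\ge4$. Gauge $j$ reads section $2j-1$ and has weight $\theta_j=2$. Column $j$ of $H$ has the entry $0.5$ in rows $2j-1$ and $2j$.

Choose $\psi_i=1$ for odd $i$ and $\psi_i=5/4$ for even $i$. The matrix $A-HC$ is Metzler, and
\[
[\psi^\top(A-HC)]_i\le\begin{cases}-1.3+0.5\cdot\frac54<0,&i\text{ odd},\\-0.8\cdot\frac54+2\cdot0.5=0,&i\text{ even}.\end{cases}
\]
Also $(H^\top\psi)_j=9/8\le\theta_j$. Now add any number of meters, each reporting the total volume of at most $d$ sections. Their ranges may overlap, and their columns in $H$ are zero. Corollary~\ref{cor:H} gives the observer
\[
\dot{\bar x}=A\bar x+H(y-C\bar x)+K(\bar x,y)\bar v.
\]
The first two terms form the stationary estimator computed in~\cite{Source} for $n=10$. The last term distributes the discrepancy at each sensor over its sections, roughly in proportion to their estimated volumes. The energy factor is $4\rho_{\eps,d}$, in the sense of Corollary~\ref{cor:H}, for every length of the channel. Meters can be added without redesigning the other gains.

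\section{Conclusions}
A causal observer cannot in general generate the trajectory of minimum $L_1$ energy. For compartmental systems with nonnegative data and a fixed relative output tolerance, an observer of the order of the plant comes within a factor logarithmic in the sensor size. This dependence is optimal for small tolerances, and linear observers cannot attain it. Without tolerance, the best factor for time-invariant compartmental systems is polynomial in the number of states.

Three questions are left open. The first is the exact exponent at zero tolerance, which lies between $1/2$ and $7/2$. The second is the best ratio when $d<\eps^{-12}$. The third is what can be achieved when the observer's corrections must enter through a prescribed disturbance matrix or obey the coupling $|w|\le Hv$.

\end{document}
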